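# The Exact Value of Hidden Randomness in Posterior Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic summary can preserve a posterior at a lower information rate than every time-shared mixture of deterministic summaries, provided that its randomness is hidden from the decoder. This randomness is usually treated as free. We measure it by the entropy $h$ of the message given the data and all public randomness, and ask two questions: how much rate can $h$ nats save, and how many nats are needed? For the first question, the supremum of the saving over all Bayesian experiments and tolerances is exactly

$$\omega(h)=\min_{0\le b<1}\{(1-b)h+\log\Gamma(1-b)-\gamma b\},$$

where $\gamma$ is Euler's constant. This function lies between $\log(1+h)$ and $\log(1+h)+1-\gamma$. The upper bound uses positive stable variables to make any chosen part of an encoder's randomness public without changing the law of its message. The lower bound embeds an arbitrary finite rate–distortion problem in a posterior-summary problem. For the second question, hidden entropy linear in the intrinsic rate always suffices, and is sometimes necessary, to come within a constant of that rate.

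## 1 Introduction

In simulation-based inference, a dataset $Y$ is commonly reduced to a summary $S$ before a posterior for the parameter $\theta$ is computed. Bansal, Sharma Poudel and Scott (2026), henceforth BSS, charge a summary for its information rate $I(Y;S)$. Under a common-support condition, they prove that stochastic summaries strictly outperform all time-shared deterministic ones at every interior rate. Both classes use randomness. The difference is that the decoder sees a time-sharing selector, but does not see the noise in a stochastic summary.

Hidden randomness is therefore the resource behind the advantage, and the two frontiers of BSS allow either none of it or an unlimited amount. Their proof contains a hint about what lies between. It occasionally replaces a label by a random one, and the rate saved equals the entropy injected. A nat of hidden noise buys a nat of rate. One would like to know how long that exchange can continue.

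We give hidden randomness its own budget and address two questions:

1. At a fixed posterior tolerance, how much information rate can $h$ nats of hidden randomness save?
2. How large must $h$ be for a summary to approach the intrinsic rate?

For the first question, we find the exact answer $\omega(h)$ at every $h$ (Theorem 3.1). More strongly, raising the budget from $h$ to $h'$ never saves more than $\omega(h')-\omega(h)$, and a single finite experiment can follow this curve arbitrarily closely on any bounded interval. The exchange starts at one for one in every experiment with common support (Corollary 3.4). In all experiments, its returns are at most logarithmic.

For the second question, logarithmic returns mean that closing a gap of $g$ nats takes at least of order $e^g$ hidden nats. We exhibit a missing-data experiment in which this forces hidden entropy proportional to the rate itself, and show that this much is always enough (Theorem 4.1).

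The closest earlier results concern channel simulation, in which all randomness is made public. For a channel with mutual information $I$, the worst-case extra cost is $\log I+1-\gamma+o(1)$ as $I\to\infty$ (Li, 2026). For each channel, the cost is known to within one nat (Flamich et al., 2026). Our bound is exact at every hidden entropy, covers partial removal of the randomness, and remains sharp when only the posterior loss has to be preserved.

Section 2 defines the budget, and Sections 3 and 4 answer the two questions. Appendices A–C contain the full proofs. Appendix D discusses related work and the origins of the tools.

## 2 Hidden randomness as an entropy constraint

All spaces are standard Borel, logarithms are natural, and $h_2$ is binary entropy. An *experiment* is a pair $(\theta,Y)$ with $I(\theta;Y)<\infty$. A *summary* is a variable $S$ such that $\theta\to Y\to S$ is a Markov chain. With $\Pi_Y=P_{\theta\mid Y}$ and $\Pi_S=P_{\theta\mid S}$, its distortion is

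$$\Delta(S):=\mathbb E\,\mathrm{KL}(\Pi_Y\Vert\Pi_S)=I(\theta;Y)-I(\theta;S).$$

The intrinsic rate is $R^\star(\varepsilon):=\inf\{I(Y;S):\Delta(S)\le\varepsilon\}$.

**Definition 2.1 (Hidden entropy).** A *seeded summary* is a pair $S=(Z,M)$. The public seed $Z$ is independent of $(\theta,Y)$, and the countably valued message $M$ is drawn from a kernel $q(\cdot\mid Y,Z)$. Its *hidden entropy* is $\mathsf h(S):=H(M\mid Y,Z)$. For $\varepsilon>0$ and $h\ge0$, put

$$R(\varepsilon,h):=\inf\{I(Y;S):\ S\text{ seeded},\ \Delta(S)\le\varepsilon,\ \mathsf h(S)\le h\}.$$

Any private variable that generates $M$ from $(Y,Z)$ has entropy at least $\mathsf h(S)$. Conversely, $\mathsf h(S)/\log2+2$ fair coin flips suffice on average (Knuth and Yao, 1976). Hidden entropy is also the excess of storage cost over information rate:

$$H(M\mid Z)=I(Y;S)+\mathsf h(S).\tag{1}$$

If $\mathsf h(S)=0$, the seed selects a deterministic quantizer. The mean of a random point in a planar set lies in the convex hull of that set. Hence $R(\varepsilon,0)$ equals $R^{\mathrm{ts}}(\varepsilon)$, the infimum rate of finite time-sharing mixtures with distortion at most $\varepsilon$. It is finite, because finite quantizers achieve every positive tolerance (BSS, Lemma A.2).

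Our results use the log-moment generating function of a centered Gumbel variable and its Legendre transform:

$$\phi(b):=\log\Gamma(1-b)-\gamma b,\qquad \Lambda(h):=\sup_{0\le b<1}\{bh-\phi(b)\},\qquad \omega(h):=h-\Lambda(h).$$

**Lemma 2.2 (Shape of $\omega$).** The derivative $\phi'$ is an increasing bijection from $[0,1)$ to $[0,\infty)$, with inverse $\Lambda'$. The function $\omega$ is concave, with $\omega(0)=0$ and $\omega'(0)=1$. For $h>0$,

$$\frac1{1+h}\le\omega'(h)\le\frac1h .$$

The difference $\omega(h)-\log(1+h)$ increases from $0$ to $1-\gamma\approx0.423$.

## 3 How much rate can hidden randomness save?

### 3.1 The main result

Call an experiment *positive* if both alphabets are finite and every pair $(\theta,y)$ has positive probability. Such experiments satisfy the common-support condition of BSS, which asks that the laws $P_{Y\mid\theta}$ be mutually absolutely continuous on a set of full prior probability.

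**Theorem 3.1 (Exact value of hidden randomness).**

(i) For every experiment and every $\varepsilon>0$, the function $h\mapsto R(\varepsilon,h)+\omega(h)$ is nondecreasing.

(ii) For all $\bar h,\eta>0$, there are a positive experiment and a tolerance $\varepsilon>0$ such that

$$R^{\mathrm{ts}}(\varepsilon)-R(\varepsilon,h)\ge\omega(h)-\eta\qquad\text{for every }0\le h\le\bar h.$$

Consequently, for all $0\le h\le h'$,

$$\sup_{\text{experiments},\ \varepsilon>0}\{R(\varepsilon,h)-R(\varepsilon,h')\}=\omega(h')-\omega(h).$$

For example, two bits of hidden entropy are worth at most $\omega(2\log2)=\log2+\frac12(\log\pi-\gamma)\approx0.977$ nats, and this number cannot be lowered.

Each half of the theorem comes from a more general statement. The first does not involve the posterior.

**Proposition 3.2 (Stable rounding).** Let $S=(Z,M)$ have finite rate and finite hidden entropy $h$. For every $g\in[0,h]$, there is a seeded summary $S'=((Z,W),M')$ with hidden entropy $g$ such that $(\theta,Y,Z,M')$ has the law of $(\theta,Y,Z,M)$ and

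$$I(Y;S')\le I(Y;S)+\omega(h)-\omega(g).$$

The second shows that posterior loss can imitate any distortion measure. A *finite decision problem* consists of a finite-valued source $X$ and utilities $u(x,j)$ for $j\in[m]$. Its cost is

$$C(h):=\inf\{I(X;J\mid Z)-\mathbb E\,u(X,J):\ Z\perp X,\ J\in[m],\ H(J\mid X,Z)\le h\}.$$

For an experiment and a multiplier $\beta>0$, the corresponding quantity is

$$L(h):=\inf\{I(Y;S)+\beta\Delta(S):\ S\text{ seeded},\ \mathsf h(S)\le h\}.$$

**Proposition 3.3 (Universality of posterior loss).** For every finite decision problem and every $\eta>0$, there are a positive experiment, a multiplier $\beta$ and a constant $c$ such that $|L(h)-C(h)-c|\le\eta$ for all $h\ge0$.

*Proof sketch of Theorem 3.1.* Publish independent positive $a$-stable variables $\xi_m$, one for each message, and replace the encoder probabilities $q_m$ by

$$q'_m=\frac{q_m^{1/a}\xi_m}{\sum_kq_k^{1/a}\xi_k}.\tag{2}$$

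Averaging over the $\xi_m$ returns $q$ exactly. As $a$ decreases from one to zero, the hidden entropy passes continuously from $h$ to zero. The selected message tends to have a large $\xi_m$, and the decoder can use this to predict it. When the hidden entropy reaches $g$, the storage cost (1) has fallen by at least $\Lambda(h)-\Lambda(g)$. This gives part (i).

For part (ii), we first show that choosing among many actions with independent Gumbel utilities makes the bound tight. A posterior decoder, however, is not confined to a list of actions, and a summary could describe many actions at once. We prevent this by appending independent data that have $m$ equally efficient descriptions, any two of which are very inefficient together. The utility of action $j$ is paid when the decoder knows description $j$. Appendices A and B give the details. ∎

### 3.2 Remarks about Theorem 3.1

**The first hidden nat.** The experiments of part (ii) are special, but to first order at $h=0$ every experiment with common support is extremal.

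**Corollary 3.4 (Initial exchange rate).** Under common support, for $0<\varepsilon<I(\theta;Y)$,

$$R^{\mathrm{ts}}(\varepsilon)-R(\varepsilon,h)=h+o(h)\qquad(h\downarrow0).$$

**Charging for the noise.** Strouse and Schwab (2017) interpolate between the deterministic and ordinary information bottlenecks using the objective

$$H(M)-\alpha H(M\mid Y)-\beta I(\theta;M).$$

For $\alpha<1$, stable rounding bounds the randomness of its solutions independently of the experiment, the alphabet and $\beta$.

**Corollary 3.5 (Noise in optimal encoders).** Let $0\le\alpha<1$ and $\beta\ge0$. Every finite-entropy minimizer of this objective, over channels into a given countable alphabet, satisfies $H(M\mid Y)\le\phi'(\alpha)\le1/(1-\alpha)$.

**Binary bottlenecks.** The neural summaries of BSS emit conditionally independent bits with probabilities $p_k(Y)$. Their hidden entropy is $h=\sum_k\mathbb E\,h_2(p_k(Y))$, a term that the rate estimator of BSS already computes. By Proposition 3.2, some time-shared deterministic encoder has the same expected loss under the same trained decoder and needs at most $\omega(h)$ more nats. That encoder need not belong to the same network class.

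## 4 How much hidden randomness is needed?

Theorem 3.1 converts any gap between the two frontiers of BSS into a lower bound on randomness. If $R(\varepsilon,h)\le R^\star(\varepsilon)+\delta$, then

$$1+h\ge\exp\{R^{\mathrm{ts}}(\varepsilon)-R^\star(\varepsilon)-\delta-(1-\gamma)\}.$$

The next theorem expresses the worst-case requirement in terms of the intrinsic rate.

**Theorem 4.1 (Linear hidden entropy).**

(i) For every experiment and all $\varepsilon,\delta>0$,

$$h\ge\frac{R^\star(\varepsilon)+\delta}{e^\delta-1}\quad\Longrightarrow\quad R(\varepsilon,h)\le R^\star(\varepsilon)+\delta .$$

(ii) There is an absolute constant $c_0$ such that, for every $r\ge1$, some positive experiment and tolerance satisfy $R^\star(\varepsilon)\le r$ and

$$R(\varepsilon,h)\ge R^\star(\varepsilon)+\log\frac r{1+h}-c_0\qquad\text{for all }h\ge0.$$

In particular, $R(\varepsilon,h)$ decreases to $R^\star(\varepsilon)$ as $h\to\infty$. Over experiments with $R^\star(\varepsilon)\le r$, the worst-case remaining gap is $\log(1+r/(1+h))+O(1)$, uniformly in $r$ and $h$.

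*Proof sketch.* Part (i) uses the sampler of Liu et al. (2024), with its Poisson arrival times made public. For part (ii), the data form a binary record with a random number of missing entries, and the parameter is one observed entry together with its position. Filling the gaps with private coin flips conceals how many entries were missing. A deterministic summary of the same quality reveals that number through the length of its code. This gives the bound at $h=0$, and Theorem 3.1 extends it to every $h$. See Appendix C. ∎

## 5 Limitations and Conclusion

**Limitations.** The extremal experiments in Theorem 3.1 have large alphabets and rates much larger than $h$. When the rate is also prescribed, our bounds match only up to an additive constant. In particular, they do not determine how fast the gap vanishes for $h\gg R^\star$. Public randomness is unlimited throughout, and we make no claim of computational efficiency.

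**Conclusion.** The deterministic and stochastic frontiers are the two ends of a family indexed by hidden entropy. Along this family, the rate can fall no faster than $\omega$ rises, and finite experiments come arbitrarily close to that speed. A small amount of hidden noise is converted into rate at par. Obtaining nearly the whole stochastic advantage can require as much noise as information, up to a constant factor.

## References

- Bansal, V., Sharma Poudel, P., and Scott, J. G. (2026). Intrinsic information rates of summaries in simulation-based inference. arXiv:2610.34703.
- Braverman, M., and Garg, A. (2014). Public vs private coin in bounded-round information. *ICALP*.
- Cardell, N. S. (1997). Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. *Econometric Theory* 13.
- Flamich, G., Hill, S., Alajaji, F., and Linder, T. (2026). Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279.
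- Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inf. Theory* 56.
- Kerenidis, I., Rosén, A., and Urrutia, F. (2016). Multi-party protocols, information complexity and privacy. arXiv:1606.06872.
- Kingman, J. F. C. (1975). Random discrete distributions. *J. R. Stat. Soc. B* 37.
- Knuth, D. E., and Yao, A. C. (1976). The complexity of nonuniform random number generation. In *Algorithms and Complexity*. Academic Press.
- Li, C. T. (2026). The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397.
- Li, C. T., and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64.
- Liu, Y., Chen, W.-N., Özgür, A., and Li, C. T. (2024). Universal exact compression of differentially private mechanisms. arXiv:2405.20782.
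- No, A., and Weissman, T. (2015). Universality of logarithmic loss in lossy compression. *ISIT*.
- Strouse, D. J., and Schwab, D. J. (2017). The deterministic information bottleneck. *Neural Computation* 29.
- Witsenhausen, H. S., and Wyner, A. D. (1975). A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory* 21.
- Zolotarev, V. M. (1986). *One-Dimensional Stable Distributions*. American Mathematical Society.

## Appendix guide

Appendix A proves the rounding bound and its corollaries. Appendix B constructs the extremal experiments. Appendix C proves Theorem 4.1, and Appendix D reviews related work.

## A Stable rounding

### A.1 Proof of Lemma 2.2

The series for the digamma function gives

$$\phi'(b)=\sum_{k\ge1}\frac b{k(k-b)},$$

which is a continuous increasing bijection from $[0,1)$ to $[0,\infty)$. The supremum defining $\Lambda(h)$ is therefore attained where $\phi'(b)=h$. At that point $\Lambda'(h)=b$ and $\omega'(h)=1-b$. This gives concavity and the values at zero.

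The first term of the series is $b/(1-b)$, and the others sum to at most one. Hence $b/(1-b)\le h\le1/(1-b)$, which is equivalent to the bounds on $\omega'$. The lower bound makes $\omega(h)-\log(1+h)$ nondecreasing. As $h\to\infty$, we have $(1-b)h\to1$ and $\log\Gamma(1-b)=\log h+o(1)$, so the limit is $1-\gamma$. ∎

### A.2 Standard facts

**Stable variables.** For $0<a<1$, a positive $a$-stable variable has Laplace transform $\mathbb Ee^{-t\xi}=e^{-t^a}$. Its moments are $\mathbb E\xi^c=\Gamma(1-c/a)/\Gamma(1-c)$ for $c<a$ (Zolotarev, 1986). Thus $\mathbb E\log\xi=\gamma(1/a-1)$, and

$$\log\mathbb E\xi^c-c\,\mathbb E\log\xi=\phi(c/a)-\phi(c)\qquad(0\le c<a).\tag{3}$$

**Gumbel variables.** A standard Gumbel variable has mean $\gamma$, and $\mathbb Ee^{bG}=\Gamma(1-b)$ for $b<1$. For independent copies $G_m$ and a probability vector $q$, the maximum of $\log q_m+G_m$ is standard Gumbel, and the maximizing index has law $q$.

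**Poisson sums.** Let $T_1<T_2<\cdots$ be a unit-rate Poisson process and $0<b<1$. By Campbell's formula, $\sum_kT_k^{-1/b}$ has Laplace transform $\exp\{-\Gamma(1-b)t^b\}$. It is a multiple of a $b$-stable variable, so

$$b\,\mathbb E\log\sum_kT_k^{-1/b}=\phi(b)+\gamma.\tag{4}$$

**Softmax.** On an open interval where it is finite, $b\mapsto b\log\sum_ke^{x_k/b}$ is convex. Its derivative is the entropy $H$ of the weights proportional to $e^{x_k/b}$. Its value is $bH$ plus the mean of $x_k$ under those weights.

### A.3 Proof of Proposition 3.2

Write $q_m=q(m\mid Y,Z)$, $w_m=\mathbb P(M=m\mid Z)$ and $H=H(M\mid Z)<\infty$. By (1), the rate bound is equivalent to

$$H(M'\mid Z,W)\le H-\Lambda(h)+\Lambda(g).\tag{5}$$

The case $g=h$ is trivial. We first analyze the rule (2), then show that it reaches every $g\in(0,h)$, and finally treat $g=0$.

*The law of the message.* Fix $a\in(0,1)$. Let $W=(\xi_m)$ be independent $a$-stable variables, independent of $(\theta,Y,Z)$, and draw $M'$ from (2). Given $(Y,Z)$, the denominator $\Xi=\sum_kq_k^{1/a}\xi_k$ has Laplace transform $e^{-t^a}$, so it has the law of $\xi$. Moreover,

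$$\mathbb E[q'_m\mid Y,Z]=\int_0^\infty\mathbb E[q_m^{1/a}\xi_me^{-t\Xi}\mid Y,Z]\,dt=\int_0^\infty q_m\,at^{a-1}e^{-t^a}\,dt=q_m .$$

Hence $(\theta,Y,Z,M')$ has the required law.

*The storage cost.* Let $h_a=H(M'\mid Y,Z,W)\le h$. In the identity

$$\log\xi_{M'}=\log q'_{M'}-\tfrac1a\log q_{M'}+\log\Xi,$$

each term on the right is integrable. Taking expectations gives

$$\mathbb E\log\xi_{M'}-\mathbb E\log\xi=h/a-h_a.\tag{6}$$

Put $b=\Lambda'(h)$ and $c=ab<a$. The weights $w_m\xi_m^c/\sum_kw_k\xi_k^c$ form a probability vector determined by $(Z,W)$. Bounding entropy by cross-entropy, and then using Jensen's inequality, (3) and (6), we obtain

$$\begin{aligned}
H(M'\mid Z,W)&\le H-c\,\mathbb E\log\xi_{M'}+\mathbb E\log\sum_kw_k\xi_k^c\\
&\le H-c\,\mathbb E\log\xi_{M'}+\log\mathbb E\xi^c\\
&=H-\{bh-\phi(b)\}+\{ch_a-\phi(c)\}\\
&\le H-\Lambda(h)+\Lambda(h_a).
\end{aligned}$$

*The range of $h_a$.* For $p\in(0,1)$ and independent $a$-stable $\xi,\tilde\xi$, put

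$$P=\frac{p^{1/a}\xi}{p^{1/a}\xi+(1-p)^{1/a}\tilde\xi},\qquad s_a(p)=\mathbb E[-P\log P],$$

and set $s_a(0)=s_a(1)=0$. Then $h_a=\mathbb E\sum_ms_a(q_m)$. Since $\mathbb EP=p$, Jensen's inequality gives $0\le s_a(p)\le-p\log p$.

The Laplace transform shows that the law of $\xi$ is weakly continuous in $a\in(0,1]$, with $\xi=1$ at $a=1$. So $s_a(p)$ is continuous in $a$ and tends to $-p\log p$ as $a\uparrow1$.

As $a\downarrow0$, the moment formula shows that $a\log\xi$ converges in law to a Gumbel variable. Thus $a\log\{P/(1-P)\}$ has a continuous limiting law. It follows that $\min(P,1-P)\to0$ in probability, and $s_a(p)\to0$.

By dominated convergence, $h_a$ is continuous on $(0,1)$ with limits $0$ and $h$. It therefore takes every value $g\in(0,h)$.

*The endpoint $g=0$.* Let $W=(G_m)$ be independent Gumbel variables, and let $M'$ maximize $\log q_m+G_m$. The law of the message is preserved, the hidden entropy is zero, and $\mathbb EG_{M'}=\gamma+h$. The cross-entropy bound with weights proportional to $w_me^{bG_m}$ gives

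$$H(M'\mid Z,W)\le H-b(\gamma+h)+\log\Gamma(1-b)=H-\Lambda(h).\qquad∎$$

### A.4 Proofs of Theorem 3.1(i) and the corollaries

*Proof of Theorem 3.1(i).* Let $h\le h'$, and let $S$ be a finite-rate summary feasible for $R(\varepsilon,h')$. If $\mathsf h(S)\le h$, it is already feasible for $R(\varepsilon,h)$. Otherwise, apply Proposition 3.2 to reduce its hidden entropy to $h$. Since $(Z,M')$ is a function of $S'$ and has the same joint law with $\theta$ as $S$, we have $\Delta(S')\le\Delta(S)$. In both cases,

$$R(\varepsilon,h)\le I(Y;S)+\omega(h')-\omega(h).$$

Take the infimum over $S$. ∎

*Proof of Corollary 3.4.* The saving is at most $\omega(h)\le h$. For the reverse inequality, let $T$ be a finite-entropy quantizer. Let $T_t$ replace $T$, with probability $t$, by an independent draw from its marginal law. Put $\chi(T)=1-\sum_k\mathbb P(T=k)^2$. Lemmas B.2, B.4 and B.5 of BSS give the following facts.

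- For every $u>0$, there is $\delta>0$ such that $I(\theta;T)\ge u$ implies $\chi(T)\ge\delta$.
- The rate saving is $H(T)-I(Y;T_t)=H(T_t\mid T)\ge\chi(T)\,t\log(1/t)$.
- Under common support, $\Delta(T_t)-\Delta(T)=o(t\log(1/t))$ uniformly in $T$.

Fix $\sigma>0$. For small $h$, take a finite time-sharing mixture with distortion at most $\varepsilon-\sigma h$ and rate at most $R^{\mathrm{ts}}(\varepsilon-\sigma h)+\sigma h$. Its average value of $I(\theta;T)$ is at least $v:=I(\theta;Y)-\varepsilon>0$. The components with $I(\theta;T)\ge v/2$ therefore have total weight at least $v/(2I(\theta;Y))$. So the average of $\chi(T)$ is at least a constant $K>0$ that does not depend on $h$.

Relabel every component with the same $t$. The resulting hidden entropy is concave in $t$ and at least $Kt\log(1/t)$. It tends to zero with $t$, because $H(T_t\mid T)\le h_2(t)+tH(T)$. For $h<K/e$, it therefore equals $h$ at some $t<1/e$ with $t\log(1/t)\le h/K$.

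At this $t$, the rate falls by $h$ and the distortion rises by $o(h)$. For all small $h$, it follows that

$$R(\varepsilon,h)\le R^{\mathrm{ts}}(\varepsilon-\sigma h)+\sigma h-h.$$

The function $R^{\mathrm{ts}}$ is finite and convex, hence Lipschitz near $\varepsilon$. Letting $\sigma\downarrow0$ completes the proof. ∎

*Proof of Corollary 3.5.* Suppose that a minimizer has $h=H(M\mid Y)>g:=\phi'(\alpha)$. Apply Proposition 3.2 with constant $Z$. The alphabet is unchanged, and $I(\theta;M'\mid W)\ge I(\theta;M)$. By (5), the objective averaged over $W$ changes by at most

$$\alpha(h-g)-\{\Lambda(h)-\Lambda(g)\}.$$

This is negative, because $\Lambda'>\alpha$ on $(g,h]$. Some value of $W$ then gives a strictly better channel, a contradiction. ∎

## B Extremal experiments

### B.1 A decision problem that attains the bound

**Lemma B.1 (Gumbel utilities).** For all $h,\eta>0$, some finite decision problem has $C(0)-C(h)\ge\omega(h)-\eta$.

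*Proof.* Let $G=(G_1,\dots,G_m)$ be independent standard Gumbel variables. Let $X_j=\rho(G_j)$, where $\rho$ takes finitely many values and $\mathbb E|\rho(G_1)-G_1|\le\tau$. Put $X=(X_1,\dots,X_m)$ and $u(X,j)=X_j$.

Suppose first that $J$ is a function of $(X,Z)$. We may take $Z$ independent of $G$. With $w_j=\mathbb P(J=j\mid Z)$,

$$I(X;J\mid Z)-\mathbb EG_J=-\mathbb E[\log w_J+G_J]\ge-\mathbb E\max_j(\log w_j+G_j)=-\gamma.$$

Hence $C(0)\ge-\gamma-m\tau$.

Next fix $b\in(0,1)$ with $\phi'(b)<h$, and draw $J$ with probabilities proportional to $e^{G_j/b}$. Define

$$f_m(b)=b\,\mathbb E\log\sum_{j\le m}(me^{-G_j})^{-1/b}.$$

The softmax identities give $H(J\mid G)=f_m'(b)$ and $\mathbb EG_J=\log m+f_m(b)-bf_m'(b)$. By symmetry, $J$ is uniform. Therefore

$$I(G;J)-\mathbb EG_J=-f_m(b)-(1-b)f_m'(b).\tag{7}$$

The variables $me^{-G_j}$ are independent exponentials of mean $m$. Their order statistics can be represented as

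$$\sum_{i\le k}\frac m{m-i+1}\,e_i\qquad(k\le m),$$

with independent unit exponentials $e_i$. As $m$ grows, these decrease to the Poisson arrival times $T_k$. Monotone convergence and (4) give $f_m\to\phi+\gamma$ on $(0,1)$. Convexity then gives $f_m'\to\phi'$. Thus the hidden entropy tends to $\phi'(b)<h$, and (7) tends to $-\gamma-\omega(\phi'(b))$.

For fixed $m$, replacing $G$ by $X$ in this rule changes the hidden entropy and the cost by $o(1)$ as $\tau\to0$. Indeed, the softmax entropy is bounded and continuous in the utilities, and the log-sum-exp is Lipschitz in them. To finish, choose $\phi'(b)$ close to $h$, then $m$ large, and then $\tau$ small. ∎

### B.2 Descriptions that exclude one another

**Lemma B.2 (Cube construction).** Given $m\ge1$ and $K,\eta>0$, there are finite variables $(V,F)$, an integer $N$, and functions $V_1,\dots,V_m$ of $V$ with the following properties.

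(i) Each $V_j$ is uniform on $[N]$, and $2I(F;V_j)=\log N$.

(ii) Let $F\to V\to S$ be a Markov chain, and let $\hat V_1,\dots,\hat V_m$ be functions of $S$. If $p$ is the probability that $\hat V_j=V_j$ for at least two indices $j$, then

$$I(V;S)-2I(F;S)\ge Kp-\eta.$$

*Proof.* Let $E$ be uniform on the twelve edges of the cube $\{0,1\}^3$, and let $F_0$ be uniform on the two faces containing $E$. Every edge has one even and one odd endpoint. Each endpoint is uniform on four vertices. Given an endpoint, $F_0$ is uniform on three of the six faces. An endpoint thus has entropy $\log4$ and carries $\log2$ nats about $F_0$.

Take $n=mt$ independent copies $(E_i,F_i)$, grouped into $m$ blocks of length $t$. Put $V=(E_i)$ and $F=(F_i)$. Let $V_j$ list the odd endpoints in block $j$ and the even endpoints elsewhere. Then (i) holds with $N=4^n$, and any two of the $V_j$ together determine $2t$ edges.

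For a law $\mu$ on tuples of edges, let $\mu^F$ be the induced law on tuples of faces. Put

$$\Phi(\mu)=\mathrm{KL}(\mu\Vert\mathrm{unif})-2\,\mathrm{KL}(\mu^F\Vert\mathrm{unif}).$$

We first show that $\Phi\ge0$ for a single edge. Let $f=6\mu^F$, and let $f_1,f_2,f_3$ be the averages of $f$ over the three pairs of opposite faces. These averages sum to three. Write $E',E''$ for the faces containing $E$. The Gibbs variational inequality gives

$$2\,\mathrm{KL}(\mu^F\Vert\mathrm{unif})=\mathbb E_\mu\log\{f(E')f(E'')\}\le\mathrm{KL}(\mu\Vert\mathrm{unif})+\log\frac{f_1f_2+f_1f_3+f_2f_3}3 .$$

The last term is nonpositive, so $\Phi\ge0$. At a point mass, $\Phi=\log12-2\log3=\log\frac43$.

For a law $\mu$ on $n$ edges, let $\nu_i$ be the conditional law of $E_i$ given $F_1,\dots,F_{i-1}$. It is an average of the conditional laws of $E_i$ given $E_1,\dots,E_{i-1}$. The chain rule and convexity give

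$$\mathrm{KL}(\mu\Vert\mathrm{unif})\ge\sum_i\mathbb E\,\mathrm{KL}(\nu_i\Vert\mathrm{unif}),\qquad \mathrm{KL}(\mu^F\Vert\mathrm{unif})=\sum_i\mathbb E\,\mathrm{KL}(\nu_i^F\Vert\mathrm{unif}).$$

Hence $\Phi(\mu)\ge\sum_i\mathbb E\Phi(\nu_i)$. This is at least $\log\frac43$ times the number of edges that are constant under $\mu$.

Now let $A$ be the first pair of indices with correct guesses, or $\varnothing$ if there is no such pair. It is a function of $(V,S)$, so $F\to V\to(S,A)$ is a Markov chain. Applying the preceding bound to the conditional law of $V$ given $(S,A)$ yields

$$I(V;S)-2I(F;S)\ge I(V;S,A)-2I(F;S,A)-H(A)\ge2tp\log\tfrac43-H(A).$$

Finally, $H(A)\le h_2(p)+2p\log m$, and the Gibbs inequality gives $h_2(p)\le p\log(1/\eta)+\log(1+\eta)$. Part (ii) follows once $2t\log\frac43\ge K+2\log m+\log(1/\eta)$. ∎

### B.3 Proof of Proposition 3.3

We first encode the decision problem in a quadratic functional, and then realize that functional as information about a parameter. It suffices to obtain an error of $3\eta$.

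After adding a constant, assume $0\le u\le\bar u$. Choose $B>0$ with $\bar u^2/(16B)\le\eta$, and apply Lemma B.2 with $K=m(B+\bar u)$. Take $(V,F)$ independent of $X$, and let the observation be $Y=(X,V)$. For $j\in[m]$ and $v\in[N]$, define

$$g_{j,v}(Y)=\sqrt{B+u(X,j)}\,\mathbf 1\{V_j=v\},\qquad Q(S)=\sum_{j,v}\mathbb E\big(\mathbb E[g_{j,v}(Y)\mid S]\big)^2 .$$

We claim that, for every $h\ge0$,

$$\Big|\inf_{\mathsf h(S)\le h}\{I(Y;S)-2I(F;S)-Q(S)\}-C(h)+B\Big|\le\eta.\tag{8}$$

*From a decision rule to a summary.* Let $(Z,J)$ be feasible for $C(h)$, with $(X,Z,J)$ independent of $(V,F)$. Use the seed $Z$ and the message $M=(J,V_J)$. Then

$$\mathsf h(S)=H(J\mid X,Z),\qquad I(Y;S)=I(X;J\mid Z)+\log N,\qquad 2I(F;S)=\log N.$$

Keeping only the term $(j,v)=M$ in $Q(S)$ gives

$$Q(S)\ge\mathbb E\Big(\mathbb E\big[\sqrt{B+u(X,J)}\ \big|\ Z,J\big]\Big)^2\ge B+\mathbb Eu(X,J)-\frac{\bar u^2}{16B}.$$

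The last step bounds a conditional variance, using that the square root ranges over an interval of length at most $\bar u/(2\sqrt B)$. This proves the upper bound in (8).

*From a summary to a decision rule.* Let $S=(Z,M)$ have $\mathsf h(S)\le h$. Using an independent uniform variable $U$, draw each $\hat V_j$ from the conditional law of $V_j$ given $S$. By the Cauchy–Schwarz inequality,

$$\big(\mathbb E[g_{j,v}\mid S]\big)^2\le\mathbb E\big[(B+u(X,j))\mathbf 1\{V_j=v\}\mid S\big]\,\mathbb P(V_j=v\mid S).$$

Let $J$ be the first index with $\hat V_j=V_j$, or $1$ if there is none. Let $p$ be the probability of at least two correct guesses. Summing the last display gives

$$Q(S)\le\sum_j\mathbb E\big[(B+u(X,j))\mathbf 1\{\hat V_j=V_j\}\big]\le B+\mathbb Eu(X,J)+Kp.\tag{9}$$

The seed $Z'=(Z,V,U)$ is independent of $X$, and $J$ is a function of $(Z',M)$. Therefore

$$H(J\mid X,Z')\le H(M\mid Y,Z)\le h,\qquad I(X;J\mid Z')\le I(X;M\mid Z')=I(X;S\mid V).$$

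In particular, $(Z',J)$ is feasible for $C(h)$. Combine (9), the chain rule $I(Y;S)=I(V;S)+I(X;S\mid V)$, and Lemma B.2(ii) applied to $(S,U)$. The result is

$$I(Y;S)-2I(F;S)-Q(S)\ge I(X;J\mid Z')-\mathbb Eu(X,J)-B-\eta\ge C(h)-B-\eta.$$

This completes the proof of (8).

*The parameter.* For small $\delta>0$, let $\theta'$ consist of an independent uniform pair $(j,v)$ and a random sign with conditional mean $\delta g_{j,v}(Y)$. Put $\psi(x)=\log2-h_2((1+x)/2)=x^2/2+O(x^4)$. Then

$$I(\theta';S)=\frac1{mN}\sum_{j,v}\Big\{\mathbb E\,\psi\big(\delta\,\mathbb E[g_{j,v}\mid S]\big)-\psi(\delta\,\mathbb Eg_{j,v})\Big\}.$$

Let $\lambda=2mN/\delta^2$ and $Q_0=\sum_{j,v}(\mathbb Eg_{j,v})^2$. We have $\lambda I(\theta';S)=Q(S)-Q_0+O(\delta^2)$ uniformly in $S$. Fix $\delta$ so that this error is at most $\eta$.

Put $\beta=2+\lambda$. Using an independent coin, let $\theta=(0,F)$ with probability $2/\beta$ and $\theta=(1,\theta')$ otherwise. Then

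$$\beta I(\theta;S)=2I(F;S)+\lambda I(\theta';S).$$

By (8), $|L(h)-C(h)-c|\le2\eta$ with $c=\beta I(\theta;Y)+Q_0-B$.

*Positivity.* Discard observations of probability zero, and replace $\theta$ by an independent uniform symbol with probability $\tau>0$. The prior and every posterior move by at most $\tau$ in total variation. Entropy is uniformly continuous on a finite simplex, so for small $\tau$ this changes $\beta\Delta(S)$ by at most $\eta$, uniformly in $S$. The resulting experiment is positive. ∎

### B.4 Proof of Theorem 3.1(ii)

Lemma B.1 and Proposition 3.3 give a positive experiment with

$$L(0)-L(\bar h)\ge\omega(\bar h)-3\eta.$$

Choose $S$ with $\mathsf h(S)\le\bar h$, and a tolerance $\varepsilon>\Delta(S)$, such that $I(Y;S)+\beta\varepsilon\le L(\bar h)+\eta$. Then

$$R(\varepsilon,0)\ge L(0)-\beta\varepsilon\ge I(Y;S)+\omega(\bar h)-4\eta\ge R(\varepsilon,\bar h)+\omega(\bar h)-4\eta.$$

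By part (i), the right side is at least $R(\varepsilon,h)+\omega(h)-4\eta$ for every $h\le\bar h$. Replacing $\eta$ by $\eta/4$ proves part (ii).

For the final assertion, take $\bar h=h'$ and subtract the bound $R(\varepsilon,0)-R(\varepsilon,h)\le\omega(h)$. This shows that the supremum is at least $\omega(h')-\omega(h)$, and part (i) gives the reverse inequality. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1(i)

Let $S$ be any summary with $\Delta(S)\le\varepsilon$ and $I:=I(Y;S)<\infty$. Write $\rho(y,s)$ for the density of $P_{YS}$ with respect to $P_Y\otimes P_S$, and put $a=\Lambda'(h)\in(0,1)$.

The seed $Z$ consists of unit-rate Poisson arrival times $T_k$ with independent marks $S_k\sim P_S$. Put $\tilde T_k=T_k/\rho(Y,S_k)$, and draw $M=k$ with probability proportional to $\tilde T_k^{-1/a}$.

Given $Y$, the mapping theorem shows that the points $(\tilde T_k,S_k)$ with $\tilde T_k<\infty$ form a Poisson process of intensity $dt\otimes P_{S\mid Y}$. Their marks are therefore independent of their times, and $(Y,S_M)$ has the law of $(Y,S)$. So $(Z,M)$ has distortion at most $\varepsilon$.

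Differentiate (4) at $a$, using convexity to exchange derivative and expectation. The softmax identities give

$$H(M\mid Y,Z)=\phi'(a)=h,\qquad \mathbb E\log\tilde T_M=ah-\phi(a)-\gamma=\Lambda(h)-\gamma.$$

Since $\mathbb E\log\rho(Y,S_M)=I$, we get $\mathbb E\log T_M=I+\Lambda(h)-\gamma$. For $b\in(0,1)$, the cross-entropy bound with weights proportional to $T_k^{-1/b}$ and (4) give

$$bH(M\mid Z)\le\mathbb E\log T_M+\phi(b)+\gamma=I+\Lambda(h)+\phi(b).$$

Optimize over $b$, use (1), and take the infimum over $S$. This gives

$$\Lambda\big(R(\varepsilon,h)+h\big)-\Lambda(h)\le R^\star(\varepsilon).$$

Now put $x=R^\star(\varepsilon)+\delta$. Lemma 2.2 and the hypothesis on $h$ give

$$\Lambda(x+h)-\Lambda(h)\ge x-\log(1+x/h)\ge R^\star(\varepsilon).$$

Since $\Lambda$ is strictly increasing, $R(\varepsilon,h)\le x$. ∎

### C.2 Proof of Theorem 4.1(ii)

By Theorem 3.1(i) and Lemma 2.2, it suffices to treat $h=0$. After enlarging $c_0$, we may also assume $r\ge42$.

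*The experiment.* Put $n=\lfloor r/42\rfloor$ and $d=60n$. Draw $\ell$ uniformly from $[n]$, and then a uniform set $K\subset[d]$ of $\ell$ missing positions. The observation is $Y=(K,V)$, where $V=(V_j)_{j\notin K}$ consists of independent fair bits. The parameter is $\theta=(i,V_i)$, with $i$ uniform outside $K$.

Let $S_0\in\{0,1\}^d$ fill the missing positions with independent fair bits. It is uniform and independent of $(K,i)$. Hence

$$I(\theta;S_0)=\log2,\qquad r_0:=I(Y;S_0)=(d-\mathbb E\ell)\log2\le r.$$

Let $S=(Z,M)$ be any seeded summary with zero hidden entropy, and put

$$A=H(\ell\mid S),\qquad B=I(K;S\mid\ell),\qquad D=H(V\mid K,S).$$

By the chain rule,

$$I(Y;S)=r_0+\log n-A+B-D.\tag{10}$$

*Information about the parameter.* We first show that $B\ge3d\,I(i;S\mid\ell)$. Fix $(S,\ell)$ and let $\mu$ be the conditional law of $K$. Put $s=d/\ell\ge60$ and $x_j=s\,\mu(j\in K)$. The numbers $x_j$ lie in $[0,s]$ and have average one.

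By Maclaurin's inequality, the mean of $\prod_{j\in K}x_j$ over uniform $\ell$-sets is at most one. The Gibbs inequality therefore gives

$$\mathrm{KL}(\mu\Vert\mathrm{unif})\ge\mathbb E_\mu\sum_{j\in K}\log x_j=\frac1s\sum_j(x_j\log x_j-x_j+1).$$

The ratio

$$\frac{x\log x-x+1}{(x-1)^2}=\int_0^1\frac{1-t}{1+t(x-1)}\,dt$$

decreases in $x$, and $\log s-1\ge3$. Hence

$$\mathrm{KL}(\mu\Vert\mathrm{unif})\ge3\sum_j\Big(\frac{x_j-1}{s-1}\Big)^2.$$

Under the same conditioning, $d\,\mathbb P(i=j)-1=(1-x_j)/(s-1)$. The right side above is thus $3d$ times the $\chi^2$ divergence of the law of $i$ from uniform. Since $\chi^2\ge\mathrm{KL}$, averaging proves the claim.

The index $i$ is independent of $\ell$, so $I(i;S)\le I(i;S\mid\ell)$. Subadditivity of entropy gives $H(V_i\mid i,K,S)\ge D/d$. Therefore

$$I(\theta;S)=I(i;S)+\log2-H(V_i\mid i,S)\le\log2+\frac B{3d}-\frac Dd.$$

Together with (10), this yields

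$$I(Y;S)+2d\,\Delta(S)\ge r_0+2d\,\Delta(S_0)+\log n-A+\frac B3+D.\tag{11}$$

*The code length reveals $\ell$.* Because $M$ is a function of $(Y,Z)$, Bayes' rule gives $\mathbb P(Y\mid S)/\mathbb P(Y)=1/\mathbb P(M\mid Z)$. Define a function $\hat\ell$ of $S$ by

$$\hat\ell\log2=\log n+d\log2+\log\mathbb P(M\mid Z).$$

Factoring the likelihood ratio over $\ell$, $K$ and $V$ gives

$$(\ell-\hat\ell)\log2=\log\mathbb P(\ell\mid S)+\log\frac{\mathbb P(K\mid\ell,S)}{\mathbb P(K\mid\ell)}+\log\mathbb P(V\mid K,S).$$

The three terms have mean absolute values $A$, at most $B+1$, and $D$. For the middle term, we used that the negative part of a log-likelihood ratio has mean at most $1/e$. After rounding $\hat\ell$ to an integer,

$$\mathbb E|\ell-\hat\ell|\le2(1+A+B+D).$$

An integer variable with mean absolute value $x$ has entropy at most $\log\{2e(1+x)\}$. This follows by separating the sign and comparing the magnitude with a geometric law. Hence

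$$A\le\log(6e)+\log(1+A+B+D).$$

Using $\log(1+x)\le x/4+\log4$, we obtain $A\le(B+D)/3+c_1$ for an absolute constant $c_1$. Now (11) gives

$$I(Y;S)+2d\,\Delta(S)\ge r_0+2d\,\Delta(S_0)+\log n-c_1.$$

A sufficiently small perturbation as in Appendix B.3 makes the experiment positive and preserves this inequality with $c_1+1$ in place of $c_1$. It also preserves $\Delta(S_0)>0$. With $\varepsilon=\Delta(S_0)$, we have

$$R^\star(\varepsilon)\le r_0\le r,\qquad R(\varepsilon,0)\ge r_0+\log n-c_1-1.$$

Since $n\ge r/84$, the result follows. ∎

## D Related work and connections

**Stochastic and deterministic summaries.** BSS introduced the comparison studied here and proved strict separation of its two endpoints. The lower bound in Corollary 3.4 rests on their relabeling lemmas. The objective of Strouse and Schwab (2017) is the Lagrangian of $R(\varepsilon,h)$, with price $1-\alpha$ on hidden entropy. Their analysis concentrates on $\alpha=0$.

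**Channel simulation.** Harsha et al. (2010) and Li and El Gamal (2018) show that a channel of mutual information $I$ can be simulated with public randomness at extra cost $O(\log(2+I))$. Li (2026) finds the optimal asymptotic constant $1-\gamma$, which reappears in Lemma 2.2. Flamich et al. (2026) bound the cost by the functional information plus one nat. A maximum-entropy estimate turns their bound into an extra cost of $\log(1+h)+1$. For complete derandomization, the logarithmic order is thus obtainable from their work. The contributions here are the exact function $\omega$, the bound between two positive budgets, and sharpness for posterior loss.

**Private and public coins.** Kerenidis et al. (2016) bound the private randomness of a protocol below by a linear function of the information it saves. For one message, Proposition 3.2 makes this bound exponential. Braverman and Garg (2014) prove that private coins can save a logarithmic amount of information. The missing-data experiment adapts their idea of concealing a random length to the setting of posterior loss.

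**Stable weights and Poisson sampling.** The unbiasedness of (2) is a classical property of normalized stable subordinators (Kingman, 1975), and stable mixing also underlies nested logit models (Cardell, 1997). Its limit as $a\downarrow0$ is the Gumbel-max rule, the discrete form of the representation of Li and El Gamal. The selection rule in Appendix C.1 and its exactness are due to Liu et al. (2024), who keep the arrival times private and study differential privacy.

**Universality of logarithmic loss.** No and Weissman (2015) relate fixed-length compression under a general distortion to compression under logarithmic loss. Proposition 3.3 concerns an information budget and an unrestricted posterior decoder, and it preserves every hidden-entropy constraint simultaneously. The tensorization step in Lemma B.2 is the classical one of Witsenhausen and Wyner (1975).
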